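# Output distributions of random shallow quantum circuits are efficiently learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Nietner et al. proved that the output distributions of random brickwork circuits are hard to learn from statistical queries at super-logarithmic depth, and asked whether they can be learned at constant depth. We show that they can, in every lattice dimension. For Haar random brickwork circuits on $n$ qubits, observed only in the computational basis, we prove two results:

- In every constant dimension $D$ and at every constant depth $d\ge 2D$, a classical algorithm finds, in time $\mathrm{poly}(n/\epsilon)$, a circuit of the same architecture whose output distribution is $\epsilon$-close in total variation distance.
- In one dimension, learning takes $2^{O(d^3)}\mathrm{poly}(n/\epsilon)$ samples and time. This is quasi-polynomial at every polylogarithmic depth.

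Both algorithms use only statistical queries. The first rests on an identifiability theorem: the local marginals of a generic shallow circuit in a single basis determine its gates, up to gauge freedom and one global complex conjugation.

## 1 Introduction

Measuring a quantum circuit in the computational basis defines a probability distribution. Such distributions are the data of random circuit sampling experiments. Under the name *quantum circuit Born machines*, they are also a standard model class in generative learning. The class is most interesting where it cannot be sampled classically, but it is useful only where it can be fitted to data.

Nietner et al. [NIS+25] showed that fitting is hard on average in the statistical query (SQ) model once the depth is $\omega(\log n)$. They left open what happens at smaller depths, including constant depth. This leads to the question:

> *Can the output distribution of a typical shallow circuit be learned efficiently from its bit strings alone?*

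There are reasons for doubt. The learner sees no phases, so it can neither run ordinary tomography nor undo a gate. In two dimensions, conditioning on some output bits is expected to create long-range dependence among the others [LMSG26], which obstructs methods for Markov random fields. In the worst case the problem is exponentially hard for SQ algorithms already at depth two (Appendix A). We prove that the answer is nevertheless yes.

### 1.1 Set-up

**Learning task:** The unknown object is $P_U(x)=|\langle x|U|0^n\rangle|^2$. The learner receives samples or approximate expectation values, and must describe a distribution that is $\epsilon$-close to $P_U$ in total variation distance. It is *proper* if it outputs a circuit with the architecture of $U$.

**Random circuits:** The architecture is a known brickwork on a $D$-dimensional torus, and the two-qubit gates are independent and Haar random. For $D=1$ this is the ensemble of [NIS+25]. The learner may fail on a $\delta$ fraction of circuits.

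### 1.2 Our results

**Informal Theorem 1.** *Output distributions of random brickwork circuits can be learned by classical algorithms with the following resources.*

1. ***Constant depth, any dimension:*** *For fixed $D$ and $d\ge2D$, proper learning takes $O(n)$ statistical queries of inverse polynomial tolerance and time $\mathrm{poly}(n/\epsilon\delta)$ (Theorem 3).*
2. ***Growing depth, one dimension:*** *Learning takes $n2^{O(d)}$ statistical queries of tolerance $2^{-O(d^3)}(\epsilon\delta/n)^{O(1)}$ and time $\mathrm{poly}(n,2^d,\log(1/\epsilon\delta))$ (Theorem 9).*

Depth $2D$ is where the brickwork becomes connected. The first part also holds for an arbitrary circuit whose gates are randomly perturbed by $1/\mathrm{poly}(n)$.

For $D\ge2$, random circuits are conjectured to become hard to sample classically above a constant depth [NLD+22]. If typical instances have no polynomial-size classical sampler, the first part gives a generative quantum advantage on *typical* circuits. No efficient classical generator fits the data, while a Born machine that fits it can be trained classically in polynomial time.

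In one dimension, the upper bound noted in [NIS+25] is $\exp(O(nd\log(nd/\epsilon)))$ queries. Their lower bound shows that $M$ queries of tolerance $\tau$ must satisfy $M/\tau^2\ge2^{\Omega(d)}/n$. Together with the second part, it places the optimal $M/\tau^2$ at $\exp(d^{\Theta(1)})$ for $C\log n\le d\le\sqrt{n/8}$ and small constant $\epsilon,\delta$.

The constant-depth algorithm learns more than the distribution.

**Informal Theorem 2** (informal version of Theorem 4). *Let $U$ be a generic constant-depth brickwork circuit. Any circuit of the same architecture with the same output marginal on a large box agrees with $U$ or $\bar U$ near the centre of the box, up to basis changes on internal wires and diagonal phases after the final gates.*

Thus one measurement basis suffices for efficient tomography of typical shallow states, up to symmetries that this basis cannot detect.

### 1.3 Related work

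**Learning output distributions:** Clifford output distributions are learnable from samples, but one $T$ gate makes the problem as hard as learning noisy parities [HIN+23]. Huang et al. [HBE+25] construct specially structured shallow models that are efficiently learnable and, under complexity assumptions, hard to sample classically. We treat the standard random ensemble. Kumar et al. [KZN+26] relate long-range conditional dependence to the failure of local learning. Our learner is local, but it uses its knowledge of the model class.

**Learning with quantum access:** Shallow circuits and their states can be learned when the learner chooses the measurements [HLB+24, LL25]. Random circuits can be learned up to logarithmic depth from queries to the unitary [FGZ26] or from copies of the state [AHS26]. All these algorithms need data that a single basis does not directly provide. Once we have recovered such data, we remove layers with a variant of the light-cone correlation criterion of Arunachalam, Huang and Sinha [AHS26].

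**Tensor networks:** Bounding a rank by routing along edge-disjoint paths is the method of quantum max-flow/min-cut [CFS+16]. Here it has to be adapted to tensors constrained by unitarity. Comparing two injective factorizations is the idea behind the fundamental theorem for projected entangled pair states [MGP+18].

**Spectral learning:** The algorithm in Section 4 is the spectral method of [HKZ12, FGL+23], whose guarantees depend on a smallest singular value. Our contribution there is to bound that singular value. Combining a SWAP circuit with polynomial anticoncentration follows [FGZ26].

### 1.4 Proof overview

Fix a final gate $b$ and its outcome $x$. We split a neighbourhood of $b$ into two parts and arrange the output probabilities in a matrix accordingly. This matrix factorizes as $L(M_{xx}\otimes I)R$, where $M_{xx}$ is a $4\times4$ matrix depending only on $b$. A minimum cut argument provides a split for which $L$ and $R$ generically have full rank.

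The data then determine the matrices $M_{xx}M_{00}^{-1}$ up to similarity. Their tensor product form is rigid enough to determine the unobserved off-diagonal entries of the state at $b$. Repeating this gives local density matrices, and from those we obtain the gates. The Łojasiewicz inequality makes the argument stable. The learner therefore only has to fit each neighbourhood separately and join the fits.

At growing depth we need the smallest singular value of an exponentially large matrix built from few random gates. Anticoncentration of a determinant controls only half of the singular values. We use fresh gates to halve the number of uncontrolled directions, $O(d)$ times.

### 1.5 Discussion and future work

1. The degree of the polynomial in Theorem 3 depends on $D$ and $d$, and we do not estimate it. Explicit bounds would be needed to reach growing depth for $D\ge2$.
2. For $D=1$ we obtain polynomial time from samples up to depth $O((\log n)^{1/3})$. Whether this extends to depth $O(\log n)$ remains open.
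3. We assume noiseless circuits. Can the gates and an unknown local noise model be identified together from one basis?

## 2 Notation and preliminaries

### 2.1 Statistical query learning

A statistical query of tolerance $\tau$ specifies a function $\phi:\{0,1\}^n\to[-1,1]$ and receives $\mathbf E_{x\sim P}\phi(x)$ up to an adversarial error $\tau$. By Hoeffding's inequality, $O(\tau^{-2}\log(M/\delta))$ samples answer $M$ non-adaptive queries with probability $1-\delta$. All our queries are non-adaptive, so our results also hold for learning from samples.

### 2.2 Brickwork circuits

The qubits sit on a $D$-dimensional torus of even side length.

**Definition 1** (Brickwork architecture). A *schedule* is a sequence of directions $i_1,\dots,i_d\in\{1,\dots,D\}$ with $i_t=t$ for $t\le D$, in which every direction occurs at least twice. The $s$-th layer of direction $i$ has a gate on each pair $\{q,q+e_i\}$ with $q_i\equiv s-1 \pmod 2$. We call $q$ the *left* qubit of that gate.

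The usual cyclic order of directions is a schedule for every $d\ge2D$. The first $D$ layers act inside the *cubes* $2z+\{0,1\}^D$. Gates of layer $d$ are *top gates*, and each has an outcome $x\in\{0,1,2,3\}$.

The *circuit graph* has the gate locations as vertices and the wires between consecutive layers as edges. It is connected. Ancestors and descendants refer to the causal order. For a set $S$ of gates, $\partial S$ is the set of wires with exactly one end in $S$.

We prove local statements on $\mathbb Z^D$. They involve finitely many gates, so they also hold on every sufficiently large torus.

### 2.3 Generic properties

A property of $N$ gates is *generic* if it holds outside the zero set of a polynomial in their entries and conjugate entries that does not vanish identically on $\mathrm U(4)^N$. Since $\mathrm U(4)^N$ is a connected analytic manifold, a finite conjunction of generic properties is generic. A lower bound on the rank of a polynomial matrix is generic as soon as it holds at one point.

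We use the anticoncentration inequality for Haar unitaries [FGZ26], in the form of [AHS26, Theorem 1.2]. For a nonzero polynomial $f$ of degree at most $k$ on $\mathrm U(4)$ and $0<\eta<1$,
$$\Pr\big[|f|\le\eta\|f\|_\infty\big]\le1024\,\eta^{1/(24\pi k)}.$$

**Lemma 1.** *If $F\not\equiv0$ has degree at most $k$ in each of $N$ independent Haar gates, then*
$$\mathbf E\,(\|F\|_\infty/|F|)^{1/(160k)}\le64^N.$$

*Proof.* For $N=1$, integrate the tail bound. In general, let $F_j$ be the maximum of $|F|$ over all gates after the $j$-th. Fix the first $j-1$ gates, and set the gates after the $j$-th as in a maximizer for $F_{j-1}$. This leaves a polynomial $f$ in gate $j$ with $\|f\|_\infty=F_{j-1}$ and $|f|\le F_j$. Hence $(F_{j-1}/F_j)^{1/(160k)}$ has conditional expectation at most $64$. Multiply over $j$. ∎

**Lemma 2** (Łojasiewicz inequality [BCR98, Corollary 2.6.7]). *Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set, with $g=0$ wherever $f=0$. Then $|g|^k\le C|f|$ for some positive constants $k,C$.*

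We write $\mathbb M_k$ for the complex $k\times k$ matrices and $\omega$ for the pure state with Bloch vector $(1,1,1)/\sqrt3$. A Bell measurement of a qubit together with $\omega$ is the tetrahedral measurement of that qubit. As a linear map $\mathbb M_2\to\mathbb C^4$, it has smallest singular value $1/\sqrt6$.

## 3 Random quantum circuits of constant depth

Throughout this section the dimension and the schedule are fixed, and constants may depend on them.

**Theorem 3** (formal version of the constant depth part of Informal Theorem 1). *There are a constant $C$ and a deterministic classical algorithm with the following property. Let $n$ be large enough, let $\epsilon,\delta\in(0,1/2)$, and let the gates of $U$ be independent with densities at most $\kappa$ with respect to Haar measure.*

*The algorithm makes $O(n)$ non-adaptive queries of tolerance $(\epsilon\delta/\kappa n)^C$, each depending on $O(1)$ bits. It runs in time $\mathrm{poly}(\kappa n/\epsilon\delta)$ and outputs a circuit $V$ of the same architecture. With probability at least $1-\delta$ over $U$, for all valid answers,*
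$$\mathrm d_{\rm TV}(P_U,P_V)\le\epsilon .$$
*Moreover, up to diagonal unitaries after the top gates, $V|0^n\rangle$ is $\epsilon$-close in trace distance to $U|0^n\rangle$ or $\bar U|0^n\rangle$.*

**Remark.** Haar gates have $\kappa=1$. Drawing each gate from a ball of radius $\sigma$ around an arbitrary gate gives $\kappa=O(\sigma^{-16})$.

To state identifiability, we group the circuit into *blocks*. A block is either a cube with its first $D$ layers, or a single later gate. The *tensor* of a cube is the density matrix it prepares. The tensor of a top gate $G$ is its list of projectors $G^\dagger|x\rangle\langle x|G$. The tensor of any other block is its channel.

A *gauge transformation* inserts $u_e^\dagger u_e$, with $u_e\in\mathrm U(2)$, on each wire $e$ between blocks and absorbs one factor into each end. Gauge transformations and complex conjugation of all gates preserve $P_U$.

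**Theorem 4** (formal version of Informal Theorem 2). *For every finite set $\mathcal B$ of blocks there is a finite set $\Omega$ of top gates such that the following holds for generic $U$. If $V$ is any circuit of the same architecture with the same output marginal on $\Omega$, then the tensors of $V$ on $\mathcal B$ are those of a gauge transform of $U$ or of $\bar U$.*

We prove Theorem 4 in Sections 3.1–3.4 and Theorem 3 in Section 3.5.

### 3.1 A minimum cut next to a given top gate

Fix a top gate $b$ and let $i=i_d$. Define the *position* of a gate $w$ with left qubit $q$ by
$$\pi(w)=\begin{cases}q_i+\frac12&\text{if $w$ has direction $i$},\\ 2\lfloor q_i/2\rfloor+\frac12&\text{if $w$ lies before layer $i$},\\ q_i&\text{otherwise.}\end{cases}$$
Let $H=\{w:\pi(w)<\pi(b)\}$. The gate $v$ preceding $b$ on its left qubit lies in $H$. The gate preceding $b$ on its right qubit does not.

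**Lemma 5.** *There are a finite set $S\subset H$ containing $v$ and $m=|\partial S|$ edge-disjoint paths, each from a top gate in $S$ to a top gate outside $S$. The $2m$ endpoints are distinct and differ from $b$, and no two have a common ancestor.*

*Proof.* **An orientation.** Leave the wires before layer $i$ unoriented. They join gates of equal position within a cube. Orient each later wire forward in time if its qubit is the left qubit of the next direction-$i$ gate acting on it, and backward otherwise.

Left and right alternate between successive layers of direction $i$, so every gate has equally many incoming and outgoing wires. Therefore
$$\text{every finite set of gates has as many wires oriented into it as out of it.}\tag{1}$$
Position never decreases along an oriented wire. A path that respects the orientation can keep its position only within a cube or while moving monotonically in time, hence for $O(1)$ steps.

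**Saturated sets.** Let the set $\mathcal T$ of *terminals* consist of the translates of $b+2e_1$ by $4d\,\mathbb Z^D$. No two terminals have a common ancestor, and $b\notin\mathcal T$. On finite sets, the function
$$f(S)=|\partial S|-|S\cap\mathcal T|$$
is submodular. Call $S$ *saturated* if $f(S')\ge f(S)$ for all $S'\subset S$. For saturated $S$ and any finite $Y$, submodularity gives
$$f(S\cup Y)\le f(Y)+f(S)-f(S\cap Y)\le f(Y).\tag{2}$$
Applying (2) twice shows that the union of two saturated sets is saturated.

Let $K$ be the set of gates in a box of side $r$, and let $S$ minimize $f$ among subsets of $K$. Then $S$ is saturated, and $f(S)\le f(K)$ reads
$$|\partial S|+|(K\setminus S)\cap\mathcal T|\le|\partial K|=O(r^{D-1}).$$
The box contains $\Theta(r^D)$ terminals. For large $r$, some terminal in $S$ is therefore farther from $\partial S$ than any prescribed constant. As the graph is connected and periodic, we can fix $r$ so that the translates of $S$ by $4d\,\mathbb Z^D$ cover all gates. These translates are saturated. So there is a constant $c\ge2$ such that every gate of position at most $\pi(b)-c$ lies in a saturated subset of $H$.

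**A saturated set containing $v$.** Let $Y$ consist of the gates of position greater than $\pi(b)-c$ from which $v$ can be reached while respecting the orientation. Unoriented wires may be used in either direction. Then $Y$ is finite and $v\in Y\subset H$.

Choose a saturated $S_1\subset H$ containing all neighbours of $Y$ of position at most $\pi(b)-c$, and put $S_0=S_1\cup Y$. Every wire between $Y$ and the complement of $S_0$ is oriented out of $Y$. For $Z\subset Y$, removing $Z$ from $S_0$ thus deletes only outgoing wires of $Z$ from the boundary, and adds all its incoming wires. By (1), $f(S_0\setminus Z)\ge f(S_0)$. Together with (2), every $S'\subset S_0$ satisfies
$$f(S')\ge f(S'\cup S_1)\ge f(S_0).$$
So $S_0$ is saturated.

**The paths.** Let $A=S_0\cap\mathcal T$. Join a source by one edge to each terminal in $A$, and a sink by one edge to each other terminal. A finite set $S$ defines a cut of size
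$$\mathrm{cut}(S)=|\partial S|+|A\setminus S|+|(S\cap\mathcal T)\setminus A|.$$
Every gate is within bounded distance of a terminal, so every finite cut has a finite source side. Choose $S$ minimizing $\mathrm{cut}$.

This function is submodular and equals $f+|A|$ on subsets of $S_0$. As in (2), replacing $S$ by $S\cup S_0$ does not increase it. Next consider $Z=S\setminus H$. All wires between $S\cap H$ and $Z$ point into $Z$, and all wires pointing out of $Z$ leave $S$. By (1), removing $Z$ does not increase the cut either. We may thus assume $S_0\subset S\subset H$.

Menger's theorem gives $\mathrm{cut}(S)$ edge-disjoint paths from source to sink, each using exactly one edge of the cut. Keep those that use a wire of $\partial S$. Their endpoints are distinct terminals, because each terminal has only one edge to the source or sink. ∎

### 3.2 Full rank of the probability matrix

The reduced state on a set $\Omega$ of top gates is a tensor network in which each wire carries $\mathbb M_2\cong\mathbb C^4$. Only $\Omega$ and its ancestors occur, and wires leaving this set are traced out. A first-layer gate contributes its output state and an intermediate gate contributes its channel. A top gate $G$ with matrix indices $(x,y)$ contributes $X\mapsto\langle x|GXG^\dagger|y\rangle$.

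For the gate $G$ at $b$, define $g_x\in\mathbb M_2$ by $g_x(j,k)=\langle x|G|jk\rangle$. As a matrix between its left and right wires, this gate contributes
$$M_{xy}=g_x\otimes\bar g_y .$$

Take $S$ and the paths from Lemma 5. Let $\Omega_b$ consist of all top gates that equal or descend from a gate in $S$ or on a path. Let $\Pi_x$ be the matrix of probabilities $P_U(a,x,c)$. The row index $a$ lists the outcomes of the top gates in $S$, the value $x$ is the outcome of $b$, and the column index $c$ lists the other outcomes in $\Omega_b$. Cutting the network along $\partial S$ gives
$$\Pi_x=L\,(M_{xx}\otimes I)\,R .\tag{3}$$
Here $L$ is the contraction of $S$ and has $4^m$ columns, and $R$ is the contraction of everything outside $S\cup\{b\}$.

**Lemma 6.** *Generically, $\Pi_0$ has rank $4^m$.*

*Proof.* We route information along the paths. A path may reverse its time direction at an intermediate gate, which no unitary implements, so we first enlarge the set of available tensors.

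Suppose that all minors of order $4^m$ vanish for all unitary gates. A holomorphic function on $\mathrm{GL}_4(\mathbb C)$ that vanishes on $\mathrm U(4)$ is zero. So the minors still vanish when intermediate channels are replaced by $X\mapsto GXG^{-1}$ with $G$ invertible. They are homogeneous in each channel, so we may also rescale and take limits.

For $G=G_1\,\mathrm{diag}(s,1,1,s^{-1})\,G_2$ and $s\to\infty$, the map $X\mapsto s^{-2}GXG^{-1}$ tends to
$$X\mapsto\mathrm{tr}(N'X)\,N,\qquad N=G_1|0\rangle\langle3|G_1^{-1},\quad N'=G_2^{-1}|3\rangle\langle0|G_2.\tag{4}$$
Thus $N$ and $N'$ can be any traceless rank-one matrices. It suffices to find a nonzero minor with the maps (4) allowed.

Call an intermediate gate *turning* if a path uses both its inputs or both its outputs. Its other two wires are then either unused or both used by another path. Let $\nu=|+\rangle\langle-|$, and let $|\Phi^\pm\rangle=(|00\rangle\pm|11\rangle)/\sqrt2$. Assign tensors as follows.

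- A first-layer gate prepares a Bell pair if it lies on a path, and $\omega\otimes\omega$ otherwise.
- An intermediate gate that is not turning is the identity or SWAP, chosen to follow the paths.
- A top gate is a Bell measurement if it lies on a path, and the identity otherwise. Its outcome is fixed to $0$ unless it is an endpoint.
- A turning gate has the form (4). On a used pair of wires take $|\Phi^+\rangle\langle\Phi^-|$, which has operator Schmidt rank four. On unused inputs take $N'=\omega\otimes\nu^\dagger$. On unused outputs take $N=\omega\otimes\nu$ or $N=\nu\otimes\omega$.

The network now splits into the $m$ paths and strands of unused wires running forward in time. Of two unused strands leaving a turning gate, at most one reaches an endpoint. Indeed, distinct endpoints have no common ancestor, and an endpoint has only one unused wire. Put $\nu$ on a strand that does not reach an endpoint. Every endpoint then receives $\omega$ on its unused wire and performs the tetrahedral measurement.

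Every other strand contributes a scalar $\mathrm{tr}(J'J)$ with $J\in\{\omega,\nu\}$ and $J'\in\{\omega,\nu^\dagger,|0\rangle\langle0|,I\}$. The only vanishing case is $J=\nu$, $J'=I$. It does not occur, since by the choice of $\Omega_b$ no wire descending from a turning gate is traced out.

The submatrix of $\Pi_0$ indexed by the endpoint outcomes is therefore a nonzero multiple of a tensor product of $m$ invertible $4\times4$ matrices. ∎

### 3.3 Recovering the off-diagonal entries

Put $h_x=g_xg_0^{-1}$. Several genericity claims below use the top gate whose first three rows are, up to positive factors, the mutually orthogonal matrices
$$g_0=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad g_1=\begin{pmatrix}1&-2-\mathrm i\\0&1+\mathrm i\end{pmatrix},\quad g_2=\begin{pmatrix}0&0\\1&0\end{pmatrix}.\tag{5}$$

**Lemma 7.** *For a generic top gate, suppose that matrices $h'_x\in\mathbb M_2$ and an invertible $T$ satisfy*
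$$h_x'\otimes\bar h_x'\otimes I=T^{-1}(h_x\otimes\bar h_x\otimes I)T\quad\text{for all }x.$$
*Then there are phases $\lambda_x$ such that either*
$$h_x'\otimes\bar h_y'\otimes I=\lambda_x\bar\lambda_y\,T^{-1}(h_x\otimes\bar h_y\otimes I)T\quad\text{for all }x,y,$$
*or the same holds for all $x,y$ with $h_y\otimes\bar h_x$ on the right.*

*Proof.* Generically all $g_x$ are invertible, as the Bell basis shows. Generically the matrices $E_x=h_x\otimes\bar h_x$ also generate the algebra $\mathbb M_4$. To see this, take (5). There $E_1$ has distinct eigenvalues, proportional to $1,1\pm\mathrm i,2$. The matrix $h_2$ has rank one, and neither its image nor its kernel is an eigenspace of $h_1$. So all entries of $E_2$ are nonzero in the eigenbasis of $E_1$, and these two matrices generate $\mathbb M_4$.

Conjugation by $T$ therefore restricts to an automorphism of $\mathbb M_4\otimes I$. Hence $h_x'\otimes\bar h'_x=WE_xW^{-1}$ for some $W\in\mathrm{GL}_4(\mathbb C)$ implementing this automorphism. Taking determinants gives $|\det h'_x|=|\det h_x|$.

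Let $\beta$ be the symmetric matrix of the determinant, viewed as a quadratic form on $\mathbb C^2\otimes\mathbb C^2\cong\mathbb M_2$. Both $E_x$ and $WE_xW^{-1}$ multiply this form by $|\det h_x|^2$. It follows that $\beta^{-1}W^\top\beta W$ commutes with every $E_x$, and so is a scalar. Thus $W$ preserves the determinant up to a factor. By Frobenius' classical description of such maps, $W=u_1\otimes u_2$ or $W=(u_1\otimes u_2)\,\mathrm{SWAP}$ with $u_1,u_2$ invertible.

In the first case, uniqueness of tensor factors gives
$$h'_x=\lambda_xu_1h_xu_1^{-1},\qquad \bar h'_x=\lambda_x^{-1}u_2\bar h_xu_2^{-1}.$$
The determinants force $|\lambda_x|=1$. Tensoring the first identity for $x$ with the second for $y$ proves the claim. The second case is identical, with $h_x$ and $\bar h_x$ exchanged on the right. ∎

From now on, primes mark objects belonging to $V$, and $\rho,\rho'$ are the two output states.

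**Proposition 8.** *Let $B$ be a finite set of top gates and $\Omega=\bigcup_{b\in B}\Omega_b$. For generic $U$ and every $V$ with the same output marginal on $\Omega$,*
$$\rho'_B=\Big(\bigotimes_{b\in B}\mathcal O_b\Big)(\rho_B),$$
*where each $\mathcal O_b$ is $X\mapsto\Lambda_bX\Lambda_b^\dagger$ or $X\mapsto\Lambda_bX^\top\Lambda_b^\dagger$ for a diagonal unitary $\Lambda_b$.*

*Proof.* Fix $b$. By (3),
$$L(M_{xx}\otimes I)R=L'(M'_{xx}\otimes I)R'.$$
For $x=0$ both sides have rank $4^m$. So $M'_{00}$ is invertible, $R$ and $R'$ are surjective, and $L$ and $L'$ are injective with the same range. Write $L'=LT$. Cancelling $L$, substituting $M_{xx}=(h_x\otimes\bar h_x)M_{00}$, and using the case $x=0$ gives the hypothesis of Lemma 7.

Let $L^+$ be a left inverse of $L$ and set $K_{xy}=L(h_x\otimes\bar h_y\otimes I)L^+$. This matrix acts only on the outcomes of the top gates in $S$. We obtain
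$$L(M_{xy}\otimes I)=K_{xy}L(M_{00}\otimes I),\qquad L'(M'_{xy}\otimes I)=\lambda_x\bar\lambda_yK_{xy}L'(M'_{00}\otimes I).\tag{6}$$
In the second case of Lemma 7, the second identity has $K_{yx}$ instead. Define $\mathcal O_b$ with $\Lambda_b=\mathrm{diag}(\lambda_x)$, including the transpose in that case.

The identities (6) concern only the subnetwork $S\cup\{b\}$. They remain valid in any environment, in particular when top gates outside $S$ carry off-diagonal indices.

List $B$ as $b_1,b_2,\dots$ in order of non-increasing position. Let $\sigma_j$ be $\rho_\Omega$ dephased at all top gates except $b_1,\dots,b_j$. By assumption, $\sigma_0'=\sigma_0$. The set $S$ belonging to $b_j$ contains none of $b_1,\dots,b_j$. So by (6), the $(x,y)$ block of $\sigma_j$ at $b_j$ is $K_{xy}$ applied to the $(0,0)$ block of $\sigma_{j-1}$, and $K_{xy}$ commutes with the earlier maps $\mathcal O_{b_l}$. Comparing with the primed identity gives, by induction,
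$$\sigma_j'=(\mathcal O_{b_1}\otimes\dots\otimes\mathcal O_{b_j})(\sigma_j).$$
Finally, trace out $\Omega\setminus B$. ∎

### 3.4 Recovering the gates

For unitary $u$, call $X\mapsto uXu^\dagger$ an *even* symmetry and $X\mapsto uX^\top u^\dagger$ an *odd* symmetry. Write $\mathrm{Ad}_u$ for the former.

*Proof of Theorem 4.* Let $\rho_t$ be the state after $t$ layers. We descend from $t=d$ to $t=D+1$, maintaining on a large box the relation
$$\rho'_t=\Big(\bigotimes_{w\text{ in layer }t}\mathcal O_w\Big)(\rho_t).\tag{7}$$
Here each $\mathcal O_w$ is a symmetry of $\mathbb M_4$ or a product of two symmetries of $\mathbb M_2$. Proposition 8 gives (7) for $t=d$. Each step will shrink the box by a constant margin.

Let $w$ be a gate of layer $t$ on $\{q,q+e_j\}$, and let $s\ge1$ be the number of earlier layers of direction $j$. Put $w_\pm=w\pm2se_j$, and define
$$\mathcal N(\rho_t)=\Big\{X\in\mathbb M_4:\ \mathrm{tr}\big[(Y\otimes X\otimes Z)\big((\rho_t)_{w_-ww_+}-(\rho_t)_{w_-w}\otimes(\rho_t)_{w_+}\big)\big]=0\ \ \forall\,Y,Z\Big\}.$$
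At time $t-1$, the backward light cone of the half-space with $j$-th coordinate at most $q_j$ extends only to $q_j+s-1$. That of the half-space with $j$-th coordinate at least $q_j+2s$ extends only to $q_j+s$. The two half-spaces are therefore uncorrelated, and for every circuit
$$U_w(\mathbb M_2\otimes I)U_w^\dagger\subset\mathcal N(\rho_t).\tag{8}$$

Generically (8) is an equality. For an example, let the first layer of direction $j$ create Bell pairs, let the next $s-1$ such layers be SWAPs, and let all other gates be identities. Then $q$ is maximally entangled with a qubit of $w_-$, and $q+e_j$ with a qubit of $w_+$. Hence $\mathcal N(\rho_t)=\mathbb M_2\otimes I$.

The maps in (7) are invertible and preserve both the trace and the form $\mathrm{tr}(XY)$. So $\mathcal N(\rho_t')=\mathcal O_w\mathcal N(\rho_t)$ has dimension four, and (8) is an equality for $V$ as well. Consequently
$$\mathcal W=\mathrm{Ad}_{V_w}^{-1}\circ\mathcal O_w\circ\mathrm{Ad}_{U_w}$$
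preserves $\mathbb M_2\otimes I$. By the mirror argument it preserves $I\otimes\mathbb M_2$.

Suppose $\mathcal O_w$ were a product of one even and one odd symmetry. Then the partial transpose of $U_w(|0\rangle\langle0|\otimes I)U_w^\dagger$ would be unitarily equivalent to an element of $\mathbb M_2\otimes I$, and would have at most two distinct eigenvalues. Generically it has at least three: for the projector $|\Phi^+\rangle\langle\Phi^+|+|01\rangle\langle01|$ they are $\frac12$ and $\frac{1\pm\sqrt2}2$.

Thus $\mathcal O_w$, and hence $\mathcal W$, is a symmetry of $\mathbb M_4$. Since $\mathcal W$ preserves both tensor factors, it is a product of two single-qubit symmetries with the same parity as $\mathcal O_w$. Undoing layer $t$ shows that $\rho'_{t-1}$ is the image of $\rho_{t-1}$ under these single-qubit symmetries. This completes the step.

At time $D$, the state of each cube of $V$ is the image of the corresponding pure state of $U$ under single-qubit symmetries. Generically that state is entangled across every bipartition, since the first $D$ layers can prepare a GHZ state. An entangled pure state has a non-positive partial transpose, so all parities in a cube agree.

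We have attached a symmetry to each wire between blocks, and all wires at one block have the same parity. Start from a box so large that this holds on a connected set of blocks containing $\mathcal B$. The parity is then constant on that set. If it is even, the symmetries form a gauge transformation from $U$ to $V$, because the diagonal matrices $\Lambda_b$ do not affect the projectors of top gates. If it is odd, they form a gauge transformation from $\bar U$ to $V$, because transposing both before and after $\mathrm{Ad}_G$ gives $\mathrm{Ad}_{\bar G}$. ∎

### 3.5 The learning algorithm

*Proof of Theorem 3.* **Fixing the gauge.** Let $e$ be a wire between blocks, on qubit $q$. For $x\in\{0,2\}$, take the projector onto outcome $x$ of the top gate acting on $q$, and evolve it back to the time of $e$. Let $r_{e,x}\in\mathbb R^3$ be its coefficients on the three Pauli operators supported on $q$ alone.

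A gauge transformation rotates both vectors by $u_e$ and has no other effect on them. They are generically independent, as one sees by taking (5) for the top gate and identities elsewhere. When they are independent, a unique rotation puts $r_{e,0}$ on the positive $Z$ axis and $r_{e,2}$ in the $XZ$ plane with positive $X$ component.

Applying these rotations defines the *normal form* of the tensors. It is gauge invariant and depends only on nearby blocks. It also commutes with complex conjugation, which flips only the $Y$ components.

**Detecting conjugation.** For a top gate let
$$\chi=\mathrm{Im}\Big[\big(\mathrm{tr}(g_1\,\mathrm{adj}\,g_0)\big)^2\ \overline{\det g_0\det g_1}\Big],$$
where $\mathrm{adj}$ is the adjugate. This is a gauge-invariant polynomial in the projectors of the gate, and it changes sign under conjugation. It is not identically zero, since for (5) the bracket is a positive multiple of $7+\mathrm i$.

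**Stability.** Assign every block to a nearby cube $z$, and choose a top gate $b_z$ assigned to each $z$, both in a translation-invariant way. Let $\mathcal B_z$ consist of the blocks assigned to $z$ and the gates $b_{z'}$ of adjacent cubes. Let $\mathcal B_z^+\supset\mathcal B_z$ be a finite set of blocks that determines the normal form on $\mathcal B_z$.

Apply Theorem 4 to $\mathcal B_z^+$, and write $p_z(U)$ for the marginal on the resulting set of top gates. Let $F_z$ be the product of the following polynomials, each scaled to have supremum norm one:

- the polynomial expressing genericity in Theorem 4;
- $\|r_{e,0}\times r_{e,2}\|^2$ for each wire $e$ of a block in $\mathcal B_z$;
- $\chi$ at $b_z$.

The $F_z$ are translates of one nonzero polynomial in $O(1)$ gates, whose joint density is at most $\kappa^{O(1)}$. By Lemma 1, Markov's inequality and a union bound, with probability at least $1-\delta$,
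$$|F_z(U)|\ge\eta:=(\delta/\kappa n)^{C_1}\quad\text{for all }z.\tag{9}$$

Let $\Delta_z(U,V)$ be the least Euclidean distance between the tensors of $V$ on $\mathcal B_z^+$ and those of a gauge transform of $U$ or $\bar U$. It is continuous and semialgebraic, being a minimum over a compact algebraic group. By Theorem 4, $|F_z(U)|\Delta_z(U,V)$ vanishes whenever $p_z(U)=p_z(V)$. Lemma 2 gives
$$|F_z(U)|\,\Delta_z(U,V)\le C_2\|p_z(U)-p_z(V)\|^{1/k}.\tag{10}$$
Only $O(1)$ gates are involved, so $C_2$ and $k$ do not depend on $n$.

**The algorithm.**

1. Query every entry of every $p_z(U)$ with tolerance $\tau$.
2. For each $z$, search a $\tau$-net of the $O(1)$ gates involved in (10). Keep an assignment $V_z$ whose marginal is closest to the answers, and put it in normal form on $\mathcal B_z$.
3. Traverse a spanning tree of the cubes. On moving from $z$ to $z'$, conjugate $V_{z'}$ if $V_z$ and $V_{z'}$ disagree on the sign of $\chi$ at $b_{z'}$.
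4. Output the circuit that takes the blocks assigned to $z$ from $V_z$.

This uses $O(n)$ queries and time $\mathrm{poly}(n/\tau)$, with $O(\log(1/\tau))$ bits of precision. The gauge rotations are absorbed into existing gates, so the architecture is unchanged.

**Correctness.** Assume (9). Step 2 ensures $\|p_z(V_z)-p_z(U)\|=O(\tau)$, so $\Delta_z(U,V_z)=O(\tau^{1/k}/\eta)$ by (10). Near any gauge transform of $U$ or $\bar U$, the normal form is Lipschitz with constant $\eta^{-O(1)}$. This is because it orthonormalizes bounded vectors whose cross product has norm at least $\sqrt\eta$.

The normal form of $V_z$ is therefore within $\xi=\tau^{1/k}\eta^{-O(1)}$ of that of $U$ or $\bar U$. Since $|\chi|=\Omega(\eta)$ at each $b_z$, step 3 makes this choice the same for all $z$, provided $\xi/\eta$ is small enough.

Each of the $O(n)$ output blocks is now within $O(\xi)$ in diamond norm of the corresponding block of a single gauge transform of $U$ or $\bar U$. Hence $\mathrm d_{\rm TV}(P_U,P_V)=O(n\xi)$. Top gates whose projectors are $\xi$-close are themselves $O(\xi)$-close up to a diagonal unitary, which gives the statement about states. Taking $\tau=(\epsilon\delta/\kappa n)^C$ with $C$ large enough completes the proof. ∎

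## 4 Random quantum circuits of growing depth

In this section $D=1$ and all constants are absolute.

**Theorem 9** (formal version of the growing depth part of Informal Theorem 1). *Let $d\ge2$, $n\ge8d^2$ and $\epsilon,\delta\in(0,1/2)$. There is a classical algorithm that makes $n2^{O(d)}$ non-adaptive queries of tolerance $2^{-O(d^3)}(\epsilon\delta/n)^{O(1)}$ and outputs a classical sampler and evaluator for a distribution $Q$. With probability at least $1-\delta$ over Haar random gates, $\mathrm d_{\rm TV}(P_U,Q)\le\epsilon$ for all valid answers. The algorithm, sampler and evaluator run in time $\mathrm{poly}(n,2^d,\log(1/\epsilon\delta))$.*

### 4.1 Reading the circuit from left to right

Put $N=n/2$ and $m=d-1$. *Slice* $j$ consists of top gate $j$ and its rightmost ancestor in each layer. It receives $m$ wires from slice $j-1$ and passes $m$ wires to slice $j+1$. We call the latter the *memory* at cut $j$.

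A slice is an isometry followed by a measurement. For outcome $x$ it acts on the memory by $\Phi_{j,x}(X)=A_{j,x}XA_{j,x}^\dagger$, where $\sum_xA_{j,x}^\dagger A_{j,x}=I$. Contracting the ring gives
$$P_U(x_1,\dots,x_N)=\mathrm{Tr}(\Phi_{N,x_N}\cdots\Phi_{1,x_1}),$$
where $\mathrm{Tr}$ is the trace of a linear map on the $4^m$-dimensional space of memory operators. By the light cone, $m$ consecutive slices with their outcomes summed over discard the memory and prepare a fixed state.

Let $\ell=2m+1$. A *right event* at cut $j$ is indexed by $1\le l\le\ell$ and $y\in\{0,1,2,3\}^m$. It says that the first $(l-1)m$ outcomes after the cut are $0$ and the next $m$ outcomes equal $y$. *Left events* are the mirror images.

Let $R_j$ map a memory operator to the probabilities of the right events. Let the columns of $L_j$ be the subnormalized memory states produced by the left events. Since $N\ge2\ell m+m+1$, every entry of
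$$H_j=R_jL_j,\qquad H_{j,x}=R_j\Phi_{j,x}L_{j-1}$$
is the probability of an event under $P_U$. There are $n2^{O(d)}$ entries in total.

### 4.2 The smallest singular value

**Lemma 10.** *With probability at least $1-\delta$, the $4^m$-th singular value of every $R_j$ and $L_j$ is at least $\gamma=2^{-O(d^3)}(\delta/n)^{O(1)}$.*

*Proof.* Read a gate sideways, as a matrix from its left wires to its right wires. For a first-layer gate fix the input $|00\rangle$, and for a top gate fix the outcome $0$. Let $s(G)$ be the smallest singular value of this matrix. The matrix has norm at most $2$, and its determinant is a nonzero polynomial of degree at most four, as SWAP and the Bell basis show. Lemma 1 gives
$$\mathbf E\,s(G)^{-1/640}=O(1).\tag{11}$$

Divide the slices after cut $j$ into $\ell$ stages of $m$ slices. Let $\psi_l$ be the map of stage $l$ when all its outcomes are $0$. Let $O_l$ be $2^{-m/2}$ times the map from its input memory to its outcome probabilities. Both are contractions in Hilbert–Schmidt norm, and $\psi_l$ is almost surely invertible. Define
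$$B_0=0,\qquad B_l=(\psi_l^{-1})^\dagger(B_{l-1}+O_l^\dagger O_l)\,\psi_l^{-1}.$$
With $\Psi=\psi_\ell\cdots\psi_1$, unrolling the recursion gives
$$\Psi^\dagger B_\ell\Psi=2^{-m}R_j^\dagger R_j.\tag{12}$$

We construct $1=\gamma_0\ge\gamma_1\ge\cdots$ such that $B_l$ has at most $4^m2^{-l}$ eigenvalues below $\gamma_l^2$. Let $K$ be the span of the eigenvectors of $B_{l-1}$ with eigenvalue below $\gamma_{l-1}^2$, and let $r=\dim K$. Put
$$\zeta_l=\det\big((O_l|_K)^\dagger\, O_l|_K\big)^{1/r},\qquad\gamma_l=\gamma_{l-1}\zeta_l/3,$$
with $\zeta_l=1$ if $r=0$.

All singular values of $O_l|_K$ are at most one, and their squares have product $\zeta_l^r$. So at least $r/2$ of them are at least $\zeta_l$. Let $K'\subset K$ be the span of the corresponding singular vectors. For $Y=Y_1+Y_2\in K^\perp\oplus K'$, set $a^2=\langle Y,(B_{l-1}+O_l^\dagger O_l)Y\rangle$. Then
$$\|Y_1\|\le a/\gamma_{l-1},\qquad \zeta_l\|Y_2\|\le\|O_lY\|+\|Y_1\|\le2a/\gamma_{l-1}.$$
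Hence $a\ge\gamma_l\|Y\|$ on a subspace of codimension at most $r/2$. Since $\psi_l^{-1}$ does not decrease norms, the min-max principle shows that $B_l$ has at most $r/2$ eigenvalues below $\gamma_l^2$.

After $\ell$ stages no small eigenvalue remains. By (12),
$$\sigma_{\min}(R_j)\ge\gamma_\ell\,\sigma_{\min}(\Psi)\ge3^{-\ell}\prod_{l}\zeta_l\ \prod_Gs(G)^2,\tag{13}$$
where $G$ runs over the $O(d^3)$ gates of the stages. We used that each $A_{j',0}$ is a product of sideways gates.

To bound $\zeta_l$, condition on the earlier stages, which fixes $K$. Then $\zeta_l^r$ is a polynomial of degree at most $4r$ in each of the $md$ gates of stage $l$. Let the first-layer gates of this stage prepare $\omega\otimes\omega$, let its intermediate gates be SWAPs, and let its top gates be Bell measurements. This choice applies the tetrahedral measurement to each memory qubit, so it gives $\zeta_l\ge12^{-m}$ for every $K$. Lemma 1 yields
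$$\mathbf E\big[\zeta_l^{-1/640}\mid\text{earlier stages}\big]\le64^{md}\,12^{m/640}=2^{O(d^2)}.$$
Together with (11), each of the two products in (13) therefore has $(-1/640)$-th or $(-1/1280)$-th moment $2^{O(d^3)}$, respectively. Markov's inequality gives the desired bound on $R_j$, except with probability $\delta/n$.

For $L_j$, consider the common ancestors of top gates $j$ and $j+1$. They form a triangle of $O(d^2)$ gates, which prepares a pure state on the memory and on $m$ wires leaving to the left. The coefficient matrix $\Theta$ of this state is a product of sideways gates. A left event corresponds to a measurement operator $E$ on those left wires, and produces the memory state $\Theta E^\top\Theta^\dagger$.

The $4^m$-th singular value of $L_j$ is thus at least $\sigma_{\min}(\Theta)^2$ times that of the mirror image of $R_j$. Apply (11) and the bound just proved, and take a union bound over $j$. ∎

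### 4.3 Spectral reconstruction

*Proof of Theorem 9.* Assume the conclusion of Lemma 10. Let $\Gamma=2^{O(d)}/\gamma$ bound the dimensions and norms of all $R_j$, $L_j$ and their pseudo-inverses. Query estimates $\hat H_j$ and $\hat H_{j,x}$ with tolerance $\tau$. Their errors have operator norm at most $\Gamma\tau$, while the $4^m$-th singular value of $H_j$ is at least $\Gamma^{-2}$.

A truncated singular value decomposition gives real matrices $E_j,F_j$ with $E_j\hat H_jF_j=I_{4^m}$, $\|E_j\|\le2\Gamma^2$ and $\|F_j\|=1$. Define
$$\hat\Phi_{j,x}=E_j\hat H_{j,x}F_{j-1},\qquad\hat P(x)=\mathrm{Tr}(\hat\Phi_{N,x_N}\cdots\hat\Phi_{1,x_1}).$$

For the analysis let $T_j=L_jF_j$. Then $E_jR_jT_j=I+O(\Gamma^3\tau)$. So $T_j$ is invertible with $\|T_j^{-1}\|=O(\Gamma^3)$, and
$$\tilde\Phi_{j,x}:=T_j\hat\Phi_{j,x}T_{j-1}^{-1}=\Phi_{j,x}+O(\Gamma^7\tau).$$
The matrices $T_j$ cancel around the ring, so $\hat P$ is also the trace of the product of the $\tilde\Phi_{j,x_j}$. For every memory operator $X$,
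$$\sum_x\|\Phi_{j,x}X\|_1\le\|X\|_1,\qquad\sum_x\|(\tilde\Phi_{j,x}-\Phi_{j,x})X\|_1\le\xi\|X\|_1,$$
where $\xi=O(\Gamma^8\tau)$. Expand the product and evaluate its trace on the $4^m$ matrix units. This gives
$$\|\hat P-P_U\|_1\le4^m\big((1+\xi)^N-1\big).$$

The function $\hat P$ may take negative values, but its prefix marginals can be computed by matrix multiplication. Define $Q(x_j\mid x_{<j})$ to be proportional to $\max\{\hat P(x_{\le j}),0\}$, and uniform if all four values vanish. For every prefix,
$$P_U(x_{<j})\,\big\|Q(\cdot\mid x_{<j})-P_U(\cdot\mid x_{<j})\big\|_1\le2\sum_{x_j}\big|\hat P(x_{\le j})-P_U(x_{\le j})\big|.$$
Summing over prefixes and over $j$ gives $\mathrm d_{\rm TV}(P_U,Q)\le N\|\hat P-P_U\|_1$. This is at most $\epsilon$ for $\tau=c\,\epsilon/(N^2\Gamma^9)$ with a small constant $c$.

The conditional probabilities provide both the sampler and the evaluator. All matrices have size $2^{O(d)}$, and $\mathrm{poly}(n,\log(1/\tau))$ bits of precision suffice. ∎

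## Appendix A: Worst-case hardness at depth two

The usual parity argument shows that some assumption on the gates is necessary.

**Proposition 11.** *For $D=1$, $d=2$ and $\epsilon<1/4$, a deterministic algorithm that $\epsilon$-learns every output distribution needs at least $(2^{n/2-1}-1)\tau^2/2$ queries of tolerance $\tau$.*

*Proof.* Let the first layer create Bell pairs and let the second perform Bell measurements, with outcome $(a_j,c_j)$ labelling the Pauli operator $X^{a_j}Z^{c_j}$. The amplitude is proportional to the trace of the product of these operators. So the output is uniform subject to $\sum_ja_j=\sum_jc_j=0\pmod2$.

For $s\in\{0,1\}^{n/2}$ with $s_1=0$, swap the two output bits of top gate $j$ whenever $s_j=1$. The resulting distributions $P_s$ have pairwise distance $1/2$.

Let $Q$ be uniform on strings of even weight. Then $\mathbf E_{P_s}\phi-\mathbf E_Q\phi$ is a sum of two Fourier coefficients of $\phi$, and different values of $s$ use disjoint pairs. By Parseval's identity, the answer $\mathbf E_Q\phi$ is invalid for at most $2/\tau^2$ values of $s$. A learner that always receives these answers must eliminate all but one value of $s$. ∎
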